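# Matrix Chain Multiplication and Polygon Triangulation: The Optimal Trade-off Between Time and Error for Monotonic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *matrix-chain multiplication* problem is a special case of triangulating a node-weighted convex polygon. Le and Gusfield showed that an optimal triangulation can be found in $O(n^2)$ time for any *monotonic* triangle-weight function. The known linear-time methods have fixed error bounds: 15.5% for the multiplicative function, $1/3$ for the additive function, and 100% for a general nonnegative monotonic function. We determine the time needed to bring the error down to any $\varepsilon\in(0,1]$, counting each arithmetic operation and each evaluation of the function as one step. There are three results. 1) For the multiplicative and additive functions with positive node weights, $O(n\log(2/\varepsilon))$ time suffices. 2) For every nonnegative monotonic function, $O(n\min\{n,1/\sqrt\varepsilon\})$ time suffices. The algorithm is deterministic. It also covers every cost of matrix multiplication that is nonnegative, nondecreasing, and invariant under cyclic shifts of the three dimensions. 3) When the function is available only through evaluations, the second bound is optimal up to a constant factor for all $n$ and $\varepsilon$, even for randomized algorithms.

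## 1 Introduction

In the *matrix-chain multiplication* problem we are given the dimensions of a sequence of matrices, and must parenthesize their product as cheaply as possible. If the dimensions are written on the nodes of a convex polygon, then parenthesizations correspond to triangulations, and each triangle stands for one matrix multiplication. The usual count of scalar multiplications gives a triangle the product of its three node weights. Hu and Shing [8] solved this *multiplicative* problem in $O(n\log n)$ time; see [13] for a corrected proof. Ramanan [12] obtained the same bound for the *additive* problem, where the three weights are summed.

Other costs arise when fast matrix multiplication or communication is taken into account. For such costs, Weiss and Schwartz [14] adapted the cubic dynamic program, and adapted the Hu–Shing method to give a constant-factor approximation. Le and Gusfield [9] showed that the $O(n^2)$-time method of Yao [15] needs no formula for the weight of a triangle. It is enough that the weight is *monotonic* in the three node weights.

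The linear-time methods are approximate. Chandra [2] proved that joining the lightest node to all others costs at most twice the optimum. López, Karlsson and Bientinesi [11] noted that this needs only a nondecreasing cost that is invariant under cyclic shifts of the dimensions. Better bounds are tied to particular functions. For the multiplicative function, Chin [3] obtained an error of 25%, which Hu and Shing [7] sharpened to 15.5%. Le and Gusfield [9] found that the corresponding bound for the additive function is $1/3$. A linear-time approximation scheme is known for the different problem of minimizing Euclidean edge length in a convex polygon [10]. We know of none in the literature for node-weighted polygons, even in the multiplicative case.

So the exact method of [9] is indifferent to the choice of monotonic function, while the error bounds appear to depend on it. This suggests a question. *Using monotonicity alone, how small an error can be guaranteed in linear time, and how much does each further gain in accuracy cost?*

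We answer this with three results, for $0<\varepsilon\le1$ and nonnegative triangle weights.

1) In $O(n)$ time the polygon can be cut into independent pieces with $O(1/\varepsilon)$ nodes each, at a relative loss of at most $\varepsilon$. This gives error $\varepsilon$ in $O(n\log(2/\varepsilon))$ time for the multiplicative and additive functions (Section 2).

2) For any monotonic function, error $\varepsilon$ can be achieved in $O(n\min\{n,1/\sqrt\varepsilon\})$ time (Section 3). Solving the pieces with the method of [9] would give only $O(n/\varepsilon)$. The result holds for a wider class, which includes all the costs for which [11] gives the factor 2.

3) No algorithm that learns a monotonic function only by evaluating it can improve the bound in 2) by more than a constant factor (Section 4).

Three standard ideas are used along the way. The cutting step uses the shifting technique of Baker [1] and of Hochbaum and Maass [6]. Compressing a monotone table by binary search is familiar from approximation schemes for dynamic programs, for example [5]. Our tree decomposition is a nested form of the critical nodes of Gazit, Miller and Teng [4].

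### 1.1 Basic definitions and tools

Let $P$ be a convex polygon with $n\ge3$ nodes and distinct node weights $w(x)$. Number the nodes $0,1,\dots,n-1$ clockwise, starting with the lightest. A *triangle-weight function* $f$ assigns a number to each set of three nodes, and **we assume throughout that $f\ge0$**. For an edge $e=(x,y)$ we write $f(z,e)$ for $f(z,x,y)$.

The weight $W(T)$ of a triangulation $T$ is the sum of the weights of its triangles, and $\mathrm{OPT}$ is the least such weight. We say that $T$ has *error at most $\varepsilon$* if $W(T)\le(1+\varepsilon)\mathrm{OPT}$. Arithmetic operations, comparisons and evaluations of $f$ take unit time.

Following [9], $f$ is *monotonic* if $f(x,y,z)<f(x',y',z')$ whenever $w(x)\le w(x')$, $w(y)\le w(y')$ and $w(z)\le w(z')$, with at least one inequality strict. Our algorithms need less. Call $f$ *weakly monotonic* if

$$f(x,e)\le f(x',e)\quad\text{whenever } w(x)<w(x') \text{ and } x,x' \text{ lie on the same side of the edge } e .$$

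This property passes to sub-polygons and mirror images.

Suppose that multiplying a $p\times q$ matrix by a $q\times r$ matrix costs $\phi(p,q,r)\ge0$, where $\phi$ is nondecreasing and $\phi(p,q,r)=\phi(q,r,p)$. Then the resulting $f$ is weakly monotonic, however ties between dimensions are broken. We make no claim for costs without this cyclic symmetry. Until Section 4, $f$ is any weakly monotonic function.

In a triangulation $T$, each $x\in\{1,\dots,n-2\}$ is the middle-numbered node of exactly one triangle $\Delta(x)=(l(x),x,r(x))$, where $l(x)<x<r(x)$. Its weight is the *price* $p(x)$, and $(l(x),x)$ and $(x,r(x))$ are its *lower edges*. The triangles form a binary tree, rooted at the triangle on the side $(0,n-1)$.

Let $X$ be a set of nodes that meets $\{1,\dots,n-2\}$. To *open $T$ at $X$* is to delete every $\Delta(y)$ with $l(y)<x<r(y)$ for some $x\in X$. The deleted triangles are the $\Delta(x)$ with $x\in X$, together with their ancestors. They fill a sub-polygon, the *hole*, whose nodes

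$$0=y_0<y_1<\dots<y_{m+1}=n-1$$

include all of $X$. The deleted triangles are exactly $\Delta(y_1),\dots,\Delta(y_m)$, and each $(y_i,y_{i+1})$ is a lower edge of one of them.

The first lemma is a form of the forced-edge theorem of Hu and Shing, which [9] extends to monotonic functions. We give a proof because our hypothesis on $f$ is weaker.

**Lemma 1.1.** *If a node $x\neq0$ is lighter than all of $x+1,\dots,n-1$, or lighter than all of $1,\dots,x-1$, then some optimal triangulation contains the edge $(0,x)$.*

**Proof.** By reflection we may assume the first condition. We may also assume $x\le n-2$, since $(0,n-1)$ is a side. Open an optimal triangulation at $\{x\}$, and let $x=y_q$.

For $1\le i<q$, the triangle $\Delta(y_i)$ is $(y_{i-1},y_i,r)$ for some $r>x$. Replace it by $(y_{i-1},y_i,x)$. For $q\le i\le m$, the triangle $\Delta(y_i)$ is $(l,y_i,y_{i+1})$ for some $l<x$. Replace it by $(0,y_i,y_{i+1})$.

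The new triangles fill the hole and include the edge $(0,x)$. By weak monotonicity, no replacement increases the weight. ∎

The next lemma bounds the cost of forcing other edges at node 0. By convention, $f(0,0,1)=0$.

**Lemma 1.2.** *Let $T$ be a triangulation, and let $X$ meet $\{1,\dots,n-2\}$. Let $S$ be the set of sides $(x,x+1)$ with both ends in $X$, and let $d(x)$ be the number of sides in $S$ that touch $x$. Some triangulation $T'$ contains $(0,x)$ for all $x\in X\setminus\{0\}$ and satisfies*

$$W(T')\le W(T)+\sum_{e\in S}f(0,e)+\sum_{x\in X,\ 1\le x\le n-2}(1-d(x))\,p(x).$$

**Proof.** Open $T$ at $X$ and fill the hole with the triangles $(0,y_i,y_{i+1})$ for $1\le i\le m$. The first sum pays for those with $(y_i,y_{i+1})\in S$.

Charge each other new triangle to the deleted triangle that has $(y_i,y_{i+1})$ as a lower edge. The third node of that deleted triangle lies on the same side of the edge as node 0, so its weight covers the charge.

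It remains to count the charges to a deleted triangle $\Delta(y)$. If $y\notin X$, then one of its lower edges has a node of $X$ strictly between its ends. That edge is not a side of the hole, so $\Delta(y)$ is charged at most once.

If $y\in X$ and $(y,y+1)\in S$, then $(y,r(y))$ either belongs to $S$ or is not a side of the hole. The same holds to the left of $y$. So $\Delta(y)$ is charged at most $2-d(y)$ times. Subtracting the weights of the deleted triangles gives the bound. ∎

For $1\le x\le n-2$, define

$$\nu(x)=f(0,x-1,x)+f(0,x,x+1).$$

These numbers are easy to compute, and they bound the unknown prices in an optimal triangulation.

**Corollary 1.1.** *In every optimal triangulation, $p(x)\le\nu(x)$ for all $x$. Also, $\sum_x\nu(x)\le4\,\mathrm{OPT}$.*

**Proof.** Lemma 1.2 with $X=\{x-1,x,x+1\}$ gives $\mathrm{OPT}\le\mathrm{OPT}+\nu(x)-p(x)$.

The second claim is Chandra's argument [2]. For $1\le x\le n-2$, the side $(x,x+1)$ is a lower edge of a triangle of weight at least $f(0,x,x+1)$. Each triangle has two lower edges, so $\sum_x f(0,x,x+1)\le2\,\mathrm{OPT}$. Each term of this sum occurs in at most two of the numbers $\nu(x)$. ∎

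## 2 A Linear-Time Approximation Scheme

We first show that, up to a small error, the problem is local.

**Theorem 2.1.** *For any integer $L\ge2$, we can cut $P$ in $O(n)$ time into pieces, each consisting of node 0 and at most $L+1$ consecutive nodes, whose optimal weights sum to at most $(1+4/L)\,\mathrm{OPT}$.*

**Proof.** If $L\ge n-2$, no cut is needed. Otherwise, split $\{1,\dots,n-2\}$ into its residue classes modulo $L$. Let $X$ be the class with the least sum of $\nu$, and cut along the edges $(0,x)$ for $x\in X$.

Apply Lemma 1.2 to an optimal triangulation. Since $S$ is empty, Corollary 1.1 bounds the loss by

$$\sum_{x\in X}p(x)\le\sum_{x\in X}\nu(x)\le 4\,\mathrm{OPT}/L. \qquad ∎$$

**Corollary 2.1.** *For the multiplicative and additive functions with positive node weights, and for $0<\varepsilon\le1$, a triangulation with error at most $\varepsilon$ can be found in $O(n\log(2/\varepsilon))$ time.*

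**Proof.** Take $L=\lceil4/\varepsilon\rceil$. For these two functions, a piece with $m$ nodes can be triangulated optimally in $O(m\log m)$ time [8, 12, 13]. The pieces have $O(n)$ nodes in total. ∎

For a general function, solving the pieces in quadratic time costs $O(n/\varepsilon)$. To do better, we look inside the quadratic method.

### 2.1 Bridges and cones

We use the bridges and cones of [15, 9], with slightly different conventions. A *bridge* is a pair $b=(i,j)$ with $1\le i<j\le n-1$, such that each *interior* node $i+1,\dots,j-1$ is heavier than both $i$ and $j$. Its *size* is $s(b)=j-i-1$. Bridges of size 0 are sides of $P$, and the others are *proper*.

Bridges cannot cross. Indeed, if $(i,j)$ and $(i',j')$ were bridges with $i<i'<j<j'$, then each of $i'$ and $j$ would be heavier than the other.

Let $b$ be a proper bridge with lighter end $u$ and heavier end $v$. Its lightest interior node $x$ is its *splitter*. Its *children* are the bridge $b'$ with ends $u,x$ and the bridge $b''$ with ends $x,v$.

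This arranges the bridges in a binary forest, whose roots form a path from node 1 to node $n-1$. The subtree of $b$ contains exactly $s(b)$ proper bridges, and different proper bridges have different splitters. The forest can be built in $O(n)$ time by a scan with a stack [15].

An *apex* of $b=(i,j)$ is a node $z$ outside $\{i,\dots,j\}$ that is lighter than both ends. The *cone* $(b,z)$ is the sub-polygon on $z,i,\dots,j$, and $F_b(z)$ is its optimal weight. The *polygon of $b$* is the sub-polygon on $i,\dots,j$, and $G_b$ is its optimal weight. For a side, $G_b=0$ and $F_b(z)=f(z,b)$.

Yao's recurrences remain valid for weakly monotonic functions.

**Theorem 2.2.** *We have $\mathrm{OPT}=\sum_{b\text{ a root}}F_b(0)$. For each proper bridge $b$ with lighter end $u$, and each apex $z$ of $b$,*

$$G_b=G_{b'}+F_{b''}(u),\tag{1}$$

$$F_b(z)=\min\{f(z,b)+G_b,\ F_{b'}(z)+F_{b''}(z)\}.\tag{2}$$

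**Proof.** An end of a root is interior to no bridge. It therefore satisfies the hypothesis of Lemma 1.1, since otherwise the nearest lighter nodes on its two sides would form a bridge over it. The hypothesis survives cutting along edges at node 0. Applying the lemma repeatedly gives the first claim.

Let $x$ be the splitter of $b$. In the polygon of $b$, node $u$ is the lightest, and $x$ is lighter than every node between $u$ and $x$. Lemma 1.1 gives the edge $(u,x)$, and hence (1).

Both terms in (2) are weights of triangulations of the cone. An optimal triangulation of the cone contains either the triangle $(z,b)$ or an edge $(z,y)$ with $y$ interior to $b$. In the second case, if $y\ne x$, cut along $(z,y)$ and consider the part containing $x$. There $z$ is the lightest node, and $x$ is lighter than all nodes on the side of $(z,x)$ that contains $y$. By Lemma 1.1 we may assume that $(z,x)$ is present. ∎

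### 2.2 The key observation

Fix a minimizing choice in every instance of (2), and unfold the recurrences from the roots. This produces an optimal triangulation $T^*$. Call a cone, or the polygon of a bridge, *used* if the unfolding reaches it.

As $z$ varies, $F_b(z)$ can range over values of very different magnitudes. However, the value that $T^*$ needs lies in a short interval whose length we know in advance. For a proper bridge $b$, let

$$\kappa_b=\min\{\nu(x): x\text{ is interior to }b\}.$$

**Theorem 2.3.** *If $b$ is proper and the cone $(b,z)$ is used, then $F_b(z)\le F_b(0)+\kappa_b$.*

**Proof.** Delete the interior nodes of $b$, so that $b$ becomes a side. In $T^*$, replace the cone by the triangle $(z,b)$. This triangulates the smaller polygon with weight $\mathrm{OPT}-F_b(z)+f(z,b)$.

Apply Lemma 1.2 with $X$ consisting of the two ends of $b$. At an extra cost of at most $f(0,b)$, we obtain a triangulation containing the triangle $(0,b)$. Replace that triangle by an optimal triangulation of the cone $(b,0)$. The result triangulates $P$, so

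$$\mathrm{OPT}\le\mathrm{OPT}-F_b(z)+f(z,b)+F_b(0).$$

It remains to show that $f(z,b)\le\kappa_b$. Each triangle of $T^*$ in the cone has the form $(y,c)$, where $c$ is in the subtree of $b$ and $y$ is an apex of $c$ at least as heavy as $z$. Thus $f(y,c)\ge f(z,c)$.

Also $f(z,c)\ge f(z,b)$. To see this, note that moving from a child to its parent replaces the splitter by a lighter node on the same side of the triangle's opposite edge.

For $x$ interior to $b$, the triangle $\Delta(x)$ of $T^*$ lies in the cone. Hence $f(z,b)\le p(x)\le\nu(x)$, by Corollary 1.1. ∎

## 3 Implementing the scheme in $O(n/\sqrt\varepsilon)$ time

**Theorem 3.1.** *For every nonnegative weakly monotonic $f$ and every $0<\varepsilon\le1$, a triangulation with error at most $\varepsilon$ can be found deterministically in $O(n\min\{n,1/\sqrt\varepsilon\})$ time.*

The proof occupies this section. Let $h$ be the least integer for which $\eta=4^{1-h}$ is at most $\varepsilon/20$. Then $2^h=O(1/\sqrt\varepsilon)$.

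Apply Theorem 2.1 with $L=1/\eta$. It suffices to solve each piece with error at most $12\eta$, because

$$(1+4\eta)(1+12\eta)\le1+20\eta\le1+\varepsilon.$$

From now on, $P$, $n$, $\nu$ and $\mathrm{OPT}$ refer to a single piece. In particular, every bridge has $s(b)<1/\eta$.

We will give each bridge a level. A bridge of level $k$ stores approximate values of $F_b$ for only $O(2^k)$ apexes. Above level $h$ these values are rounded, so that few of them have to be computed.

**Levels.** Call a proper bridge $b$ *$k$-critical* if $\lfloor s(b)/2^k\rfloor>\lfloor s(c)/2^k\rfloor$ for both children $c$. Every proper bridge is 0-critical, and a $(k+1)$-critical bridge is $k$-critical. The *level* of $b$ is the largest $k$ for which $b$ is $k$-critical. A bridge of level $k$ has size at least $2^k$.

**Lemma 3.1.**

*(a) The subtree of $b$ contains at most $2s(b)/2^k$ bridges that are $k$-critical.*

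*(b) A set of proper bridges that is connected in the forest, and contains no $k$-critical bridge, has fewer than $2^k$ members.*

**Proof.** Write $q(b)=\lfloor s(b)/2^k\rfloor$, so that $q(b)\ge q(b')+q(b'')$.

(a) If $q(b)=0$, the count is zero. Otherwise we show by induction that it is at most $2q(b)-1$.

- If both children have positive $q$, the count is at most $(2q(b')-1)+(2q(b'')-1)+1$.
- If only one child $c$ has positive $q$, then $b$ adds one to the count of $c$ only when $q(b)>q(c)$.
- If neither child has positive $q$, the count is 1.

(b) Let $a$ be the highest member of the set. If $q(a)=0$, the set has at most $s(a)<2^k$ members. Otherwise, descend from $a$ through children with the same value of $q$ until a $k$-critical bridge $c$ is reached. The set avoids the subtree of $c$, so it has at most $s(a)-s(c)<2^k$ members. ∎

For each level $k>h$ that occurs, put

$$\rho_k=2^{\,h-\lfloor(k-h)/2\rfloor}.$$

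This is a positive integer, because $k<2h$. For a bridge $b$ of level $k$, let $\theta_b=1/\rho_k$ if $k>h$, and let $\theta_b=0$ otherwise. Summing over the proper bridges $c$ in the subtree of any bridge $b$, Lemma 3.1(a) gives

$$\sum_c\theta_c\le\sum_{k>h}\frac{2s(b)}{2^k\rho_k}\le\frac{2s(b)}{4^h}\sum_{j\ge1}2^{-\lceil j/2\rceil}=\eta\,s(b).\tag{3}$$

**The tables.** Let $b$ have level $k$. Walk upward from its parent, and stop after visiting the first ancestor of level greater than $k$, or the root. The list $Z_b$ consists of node 0 and the lighter ends of the visited ancestors, omitting any that are ends of $b$. For a root, $Z_b$ contains only node 0.

Every member of $Z_b$ is an apex of $b$. We keep one entry per ancestor, allowing repeated nodes, so that an entry can be addressed in constant time by the depth of its ancestor. Read from node 0 and then down the tree, the list is sorted by weight. By Lemma 3.1(b), it has at most $2^{k+1}$ entries.

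For each proper bridge $b$, the algorithm stores an estimate $g_b$ of $G_b$, an estimate $D_b(z)$ of $F_b(z)$ for each $z\in Z_b$, and error allowances $H_b$ and $E_b$. Estimates may be infinite. For a side $c$, put $g_c=H_c=E_c=0$ and $D_c(z)=f(z,c)$ for every apex $z$.

To estimate $F_b(z)$, we unfold (2) until we meet a side or a bridge of level at least $k$. Formally, $V_b(z)=U(b)$, where

$$U(c)=\begin{cases}D_c(z)&\text{if }c\ne b,\text{ and }c\text{ is a side or has level}\ge k,\\[2pt] \min\{f(z,c)+g_c,\ U(c')+U(c'')\}&\text{otherwise.}\end{cases}$$

The required table entries exist. Suppose the recursion stops at a proper bridge $c$. Then $b$ and all bridges between $b$ and $c$ have level at most $k$, while $c$ has level at least $k$. So the walk that defines $Z_c$ includes the walk that defines $Z_b$, and $Z_b\subseteq Z_c$.

Apart from $b$, the expanded bridges form at most two connected sets with no $k$-critical member. Thus one value of $V_b$ takes $O(2^k)$ time.

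**Algorithm 1.** Process the proper bridges from the leaves upward. For a bridge $b$ of level $k$ with lighter end $u$, do the following.

1. Set $g_b=g_{b'}+D_{b''}(u)$. If $b''$ is proper then $u\in Z_{b''}$, so this entry exists.
2. Set $H_b=E_{b'}+E_{b''}$, $\ \delta_b=\theta_b(\kappa_b+H_b)$, and $E_b=H_b+\delta_b$.
3. If $k\le h$, set $D_b(z)=V_b(z)$ for all $z\in Z_b$.
4. If $k>h$, then for all $z\in Z_b$ let $D_b(z)$ be $V_b(z)$ rounded up to the nearest member of
$$\{V_b(0)+i\delta_b: i=0,1,\dots,\rho_k\}\cup\{\infty\}.$$

Finally, trace back the minimizing choices from the entries $D_b(0)$ at the roots, and output the resulting triangulation.

Two facts follow directly by induction from the leaves.

- The functions $V_b$ and $D_b$ are nondecreasing in the weight of $z$, and finite at $z=0$. This is because $f(z,c)$ is nondecreasing over the apexes of $c$, and sums, minima and rounding preserve that property. The value at 0 is never changed by rounding.
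- Tracing back from any finite estimate gives a triangulation whose weight is at most the estimate, because all rounding is upward. In particular, $V_b(0)\ge F_b(0)$.

**Bounding the error.** We need accuracy only on the subproblems used by $T^*$.

**Lemma 3.2.** *Let $b$ be proper. If the polygon of $b$ is used, then $g_b\le G_b+H_b$. If the cone $(b,z)$ is used and $z\in Z_b$, then $D_b(z)\le F_b(z)+E_b$.*

**Proof.** The estimates for sides are exact, and we use induction from the leaves. If the polygon of $b$ is used, so are both subproblems in (1). The first claim follows, since $H_{b'}\le E_{b'}$.

Now suppose that $(b,z)$ is used. In the recursion for $V_b(z)$, make the same choices as $T^*$. This ends at estimates $g_c$ or $D_c(z)$ of used subproblems. Either the only one is $g_b$, or they belong to disjoint subtrees strictly below $b$. The allowance $E$ of a bridge is at least the sum of the allowances of its children. So in both cases

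$$V_b(z)\le F_b(z)+H_b.$$

This completes the proof when the level is at most $h$. For a level $k>h$, Theorem 2.3 gives

$$V_b(0)\le V_b(z)\le F_b(0)+\kappa_b+H_b\le V_b(0)+\rho_k\delta_b.$$

Hence Step 4 rounds $V_b(z)$ to a finite value, and adds at most $\delta_b$. ∎

The output therefore has weight at most $\mathrm{OPT}+\sum_{b\text{ a root}}E_b$.

**Lemma 3.3.** *$\sum_{b\text{ a root}}E_b\le12\eta\,\mathrm{OPT}$.*

**Proof.** Step 2 says that

$$E_b=(1+\theta_b)(E_{b'}+E_{b''})+\theta_b\kappa_b.$$

By (3), the numbers $\theta_c$ in any one tree sum to at most 1. So the product of the factors $1+\theta_c$ along any path is less than 3. Unfolding the identity bounds the sum in the lemma by $3\sum_c\theta_c\kappa_c$, taken over all proper bridges.

The value $\kappa_c$ cannot decrease as we move down the forest. So for each $t\ge0$, the bridges with $\kappa_c>t$ are exactly the proper bridges of some disjoint whole subtrees. Applying (3) to each of these subtrees gives

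$$\sum_{c:\ \kappa_c>t}\theta_c\le\eta\,\bigl|\{c:\kappa_c>t\}\bigr|.$$

Integrating over $t$ yields $\sum_c\theta_c\kappa_c\le\eta\sum_c\kappa_c$.

Finally, $\kappa_c$ is at most the value of $\nu$ at the splitter of $c$. The splitters are distinct, so $\sum_c\kappa_c\le4\,\mathrm{OPT}$ by Corollary 1.1. ∎

**Filling a rounded table.** In Step 4, the table $D_b$ is nondecreasing and has at most $\rho_k+2$ distinct values. We fill it by bisection, starting with its first and last entries. If the two ends of an interval have the same rounded value, copy that value to all entries between them. Otherwise, if there are entries between them, compute the middle entry and recurse on both halves.

At depth $d$, at most $\min\{2^d,\rho_k+1\}$ intervals are split. So the number of values of $V_b$ computed is at most

$$2+\sum_{d=0}^{k}\min\{2^d,\rho_k+1\}=O\bigl(\rho_k(1+k-\log_2\rho_k)\bigr)=O\bigl((k-h)\rho_k\bigr).$$

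Each value is computed and rounded in $O(2^k)$ time. Building $Z_b$ and copying entries take a further $O(2^k)$ time.

**The total time.** There are at most $2n/2^k$ bridges of level $k$. The forest, the levels and the numbers $\kappa_b$ take $O(n)$ time.

A bridge of level $k\le h$ takes $O(4^k)$ time, so the whole level takes $O(n2^k)$ time. Since also $2^k\le n$, these levels take $O(n\min\{n,2^h\})$ time together.

Higher levels occur only if $n>2^h$. They take time

$$O\Bigl(n\sum_{k>h}(k-h)\rho_k\Bigr)=O\Bigl(n2^h\sum_{j\ge1}j\,2^{-\lfloor j/2\rfloor}\Bigr)=O(n2^h).$$

The traceback meets each bridge once, so it recomputes at most one value of each $V_b$. This fits within the same bounds. Summing over the pieces completes the proof of Theorem 3.1. ∎

## 4 The Trade-off is Tight

The lower bound holds already for monotonic functions in the strict sense of [9], and even when the order of the node weights is known in advance.

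**Theorem 4.1.** *There is a constant $\alpha>0$ with the following property. Let $n\ge3$ and $0<\varepsilon\le1$. Suppose that a randomized algorithm accesses $f$ only by evaluating it, and achieves error at most $\varepsilon$ with probability at least $2/3$ on every $n$-node polygon with a positive monotonic $f$. Then on some such input, its expected number of evaluations is at least*

$$\alpha\,n\min\{n,1/\sqrt\varepsilon\}-n.$$

Writing the output takes $\Omega(n)$ time. So, with Theorem 3.1, the time complexity of the problem is $\Theta(n\min\{n,1/\sqrt\varepsilon\})$.

The construction uses gadgets with $2m$ nodes and weight $O(m^2)$. Each gadget has about $m^2$ tied triangulations, and one of them is secretly made cheaper by one unit. When $\varepsilon$ is a small multiple of $1/m^2$, the algorithm has to find many of these savings.

**The polygon.** Let $m\ge2$ be even, with $N=\lfloor(n-2)/(2m+1)\rfloor\ge1$. After node 0 come $N+1$ *separators*, with one gadget between each consecutive pair. Any remaining nodes are further separators, placed at the end. Node 0 and the separators have *height* 0, and their weights increase clockwise.

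A gadget has nodes $x_1,\dots,x_{2m}$, where $x_i$ has height $i$. Write $x_{-1}$ and $x_0$ for the separators before and after it. The clockwise order is

$$x_{-1},\ \ x_1,x_3,\dots,x_{m-1},\ \ x_{m+1},x_{m+2},\dots,x_{2m},\ \ x_m,x_{m-2},\dots,x_2,\ \ x_0.$$

The node weights are $1,\dots,n$, assigned in order of height. Among nodes of equal positive height, the weight increases with the number of the gadget, except at height $m$, where it decreases.

**The function.** For a triangle with heights $a\le b\le c$, let

$$\psi=\begin{cases}c&\text{if }b<m,\\ a+c&\text{if }b=m,\\ 3m&\text{if }b>m\text{ and }a<m,\\ 3m+1&\text{if }b>m\text{ and }a\ge m.\end{cases}$$

Call a triangle *special* if its heights are $a,m,c$ with $1\le a<m<c$. If these three nodes lie in gadgets $\gamma_1,\gamma_2,\gamma_3$ respectively, put

$$\sigma=\gamma_1-2\gamma_2+\gamma_3.$$

A special triangle inside a single gadget is a *candidate*. Each gadget has $M=m(m-1)$ candidates, and all have $\sigma=0$. Choose one candidate in each gadget and call it *marked*. Now define three functions.

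- $f_0$ is $\psi$, reduced by 1 on the special triangles with $\sigma<0$.
- $f_1$ is $f_0$, reduced by 1 on the marked triangles.
- $f(x,y,z)=f_1(x,y,z)+\bigl(w(x)+w(y)+w(z)\bigr)/(24n^2)$.

The reduction in $f_0$ lets us mark a candidate without changing the weight of any other triangle. Thus triangles that span several gadgets reveal nothing about the marks.

**Lemma 4.1.** *For any set of marked candidates, $f$ is positive and monotonic. Also, $f_0$ is nonnegative and weakly monotonic.*

**Proof.** Clearly $f_1\ge0$. Let $\Delta\ne\Delta'$ be triangles whose nodes can be matched so that each node of $\Delta$ is no heavier than its partner. The same then holds when the nodes are matched in sorted order. It suffices to show that $f_1(\Delta)\le f_1(\Delta')$. The last term of $f$ makes this inequality strict, and $f_0$ is the case with no marks.

The function $\psi$ is nondecreasing in the sorted heights. So there is nothing to prove unless $\Delta'$ has been reduced. In that case $\Delta'$ is special and $\sigma(\Delta')\le0$.

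If the two triangles have different heights, the formula for $\psi$ gives $\psi(\Delta)\le\psi(\Delta')-1$. Here we use that the least height in $\Delta'$ is at least 1.

If they have the same heights, then the order of weights within each height gives $\sigma(\Delta)<\sigma(\Delta')\le0$. So $\Delta$ has been reduced as well. ∎

**Lemma 4.2.** *For every choice of one candidate per gadget, some triangulation that is optimal for $f_0$ contains all the chosen candidates. Its weight $\mathrm{OPT}_0$ is at most $9m^2N$.*

**Proof.** We apply Theorem 2.2. The roots join consecutive separators, and those that enclose no gadget contribute 0. So we may consider one gadget. Every special triangle that appears below is a candidate, so $f_0=\psi$ on all triangles that appear.

For $-1\le i\le m$, let $B_i$ be the bridge with ends $x_i,x_{i+1}$. For $i<m$, its children are the side $(x_i,x_{i+2})$ and the bridge $B_{i+1}$. Starting with apex $z=0$, the recurrences offer two choices at each $i=-1,\dots,m-1$:

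- add the triangle $(z,x_i,x_{i+2})$, of weight $i+2$, and keep the apex; or
- add the triangle $(z,x_i,x_{i+1})$, of weight $i+1$, and change the apex to $x_i$.

Let $J$ be the set of indices at which the apex changes. Let $z$ be the final apex, and let $a<m$ be its height.

In the cone $(B_m,z)$, the recurrences amount to choosing one $j\in\{1,\dots,m\}$ and adding the following triangles:

- $(z,x_{m+t},x_{m+t+1})$ for $1\le t<j$, each of weight $3m$;
- $(z,x_m,x_{m+j})$, of weight $a+m+j$;
- $(x_m,x_{m+t},x_{m+t+1})$ for $j\le t<m$, each of weight $3m+1$.

These weights sum to $a+2m+3m(m-1)$, whatever the value of $j$. So the weight of the gadget is a constant plus $a-|J|$.

Since $J\subseteq\{-1,\dots,a\}$, we have $a-|J|\ge-2$. For each $a\in\{1,\dots,m-1\}$, equality holds with $J=\{-1,\dots,a\}$. Therefore every candidate $(x_a,x_m,x_{m+j})$ lies in an optimal triangulation of its gadget.

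A gadget contributes $2m+1$ triangles, each of weight at most $3m+1$, and $(2m+1)(3m+1)\le9m^2$. ∎

**Proof of Theorem 4.1.** Let $m$ be the largest even integer with

$$m\le\min\{(n-3)/2,\ 1/\sqrt{24\varepsilon}\}.$$

If $m<2$, then $\min\{n,1/\sqrt\varepsilon\}\le10$, and the claim is trivial for $\alpha\le1/10$. Otherwise use the construction above, choosing the marked candidates independently and uniformly.

The last term of $f$ adds at most $1/8$ to the weight of any triangulation. By Lemma 4.2, the optimum for $f$ satisfies

$$\mathrm{OPT}\le\mathrm{OPT}_0-7N/8\le9m^2N.$$

A triangulation containing $q$ marked triangles has weight at least $\mathrm{OPT}_0-q$. If its error is at most $\varepsilon$, then

$$7N/8-q\le9\varepsilon m^2N\le3N/8.$$

So a successful output contains at least $N/2$ marked triangles.

Extend the algorithm so that it evaluates the $n-2$ triangles of its output, and after that all remaining candidates. Let $R_\gamma$ be the number of distinct candidates of gadget $\gamma$ that it evaluates, up to and including the marked one.

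Fix the random bits and the marks in the other gadgets. Until the marked candidate of $\gamma$ is evaluated, all answers are the same as if $\gamma$ had no mark. So its candidates are examined in an order that does not depend on its mark, and $R_\gamma$ is uniform on $\{1,\dots,M\}$.

The expected number of gadgets with $R_\gamma\le M/16$ is therefore at most $N/16$. By Markov's inequality, with probability at least $3/4$ there are fewer than $N/4$ of them.

With probability at least $5/12$, this happens and the output is also successful. In that event, at least $N/4$ gadgets have both a marked triangle in the output and $R_\gamma>M/16$. So at least $NM/64$ evaluations have been made by the time the output has been evaluated.

Averaged over the marks, the original algorithm therefore makes at least $5NM/768-n$ evaluations in expectation. The same bound holds for some fixed choice of marks. Finally, $NM=\Omega(nm)=\Omega(n\min\{n,1/\sqrt\varepsilon\})$. ∎
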